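\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\CI}{\mathrm{CI}_{\mathcal D}}
\newcommand{\SubOpt}{\mathrm{SubOpt}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\rd}{\,\mathrm d}

\title{Instruments without a First Stage: Policy Learning for Confounded Contextual Bandits with Contexts Missing Not at Random}
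\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an offline contextual bandit with an unobserved confounder, an instrument, and a context that is missing not at random. Chen, Wang, Wang and Yang identify the reward function when the instrument and the reward are both rich relative to the context. We determine what remains when neither is. For a binary action and a binary instrument, the data leave at most four values for the treatment effect at each context. The number drops to three if the missingness has no action--instrument interaction, to two if the reward has light tails, and to one if both hold. All four bounds are attained. In the last case, with bounded rewards, the effect can be estimated at the rate of ordinary regression in every fixed model, yet the minimax sub-optimality after $T$ trials is of order $1/\log T$. A list of three candidate effects attains the optimal uniform rate $T^{-1/6}$. With more actions the ambiguity remains finite.
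\end{abstract}

\section{Introduction}
Logged decisions are often driven by variables that were never recorded, and the variables that were recorded often have gaps. Chen, Wang, Wang and Yang \cite{CWWY} study policy learning with both defects. In their confounded contextual bandit with an instrumental variable (CCB-IV), the reward is $Y=f(A,X)+\epsilon$, and the instrument $Z$ is independent of the noise given the context $X$. Whether the context is recorded may depend on the action $A$, on the instrument, and on the context itself.

Their identification theorem rests on two richness conditions. The instrument must be complete for $(X,A)$, which in the tabular case takes at least $|\cX||\mathcal A|$ instrument values. A bridge function of the reward must also exist, and the rank condition that guarantees it takes at least $|\cX|$ reward values. An instrument that simply recommends one of two treatments fails the first condition as soon as there are two contexts.

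In this model, however, the complete records already reveal the law of the reward given $(X,A,Z)$. What the missingness destroys is the \emph{first stage}, the law of the action given $(X,Z)$. This suggests the following question.
\begin{center}
\it How much does an instrument reveal about the best action when its first stage is unknown\\ and no variable is rich enough to reconstruct the missing context?
\end{center}
Mean restrictions typically leave an unbounded interval of effects. We show that the full independence assumed in \cite{CWWY} leaves almost no ambiguity, on an arbitrary context space. At each context, the reward laws under the two actions span two lines in the space of signed measures, and the treatment effect is a translation that makes the lines meet. Very few translations can do so.

We make three contributions. \textbf{First,} we find the exact worst-case number of effects compatible with the data (Theorem~\ref{thm:count}). In particular, suppose that the reward is bounded or sub-Gaussian and that the missingness depends only on the context and the action. Then a relevant binary instrument \emph{always} identifies the effect of a binary action. No completeness, monotonicity or genericity condition is needed. \textbf{Second,} we give a pessimistic algorithm and determine its rates. On a finite context space its estimation error is $O_P(T^{-1/2})$ in every such model with bounded rewards. Its worst-case sub-optimality is of order $1/\log T$, and no algorithm does better. Three candidates computed from means and variances achieve the uniform rate $T^{-1/6}$, which no list of fixed length improves. \textbf{Finally,} with $K$ actions and a binary instrument, the worst-case number of candidates is $\exp(\Theta(K\log K))$, the same order as when the first stage is known.

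\subsection{Related Works}
\paragraph{Covariates missing not at random.}
Yang, Wang and Ding \cite{YWD} recover the law of missing confounders from an outcome that is complete for them, and \cite{CWWY}, the closest work, carries this idea to instruments and proxies. Li, Miao and Tchetgen Tchetgen \cite{LMT} replace completeness by a representability condition on the target functional. Zuo, Wang and Yang \cite{ZWY} identify conditional effects by identifying the law of the outcome given treatment and covariates, which is not enough under unmeasured confounding. Yang, Lorch and Small \cite{YLS} treat instruments with nonignorably missing covariates by a likelihood model. We recover neither the law of the context nor, in general, the first stage.

\paragraph{Instrumental variables.}
Sampling that depends on the treatment is known to bias instrumental variable estimates \cite{Hughes}. Jung and Pirog \cite{JP} sign the bias, and Ertefaie et al.\ \cite{Ertefaie} give a sensitivity analysis. The two measures that we match are the complier distributions of Imbens and Rubin \cite{IR}, with the compliance shares treated as unknowns. Loh \cite{Loh} shows that, with a \emph{known} first stage, an independent binary instrument leaves at most $K!$ structural functions and generically one. We use his relevance condition in \S\ref{sec:many}, and his device of adding one more moment in Theorem~\ref{thm:quartic}(ii). The argument in \S\ref{sec:many} is in the spirit of counts for unit equations without vanishing subsums \cite{EZ}. Identification at infinity \cite{DM} also involves tails, but it restricts selection at extreme outcomes, which we leave free.

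\paragraph{Offline policy learning.}
Pessimism over a confidence set is standard \cite{JYW,CWWY}, and we use it relative to a baseline policy as in \cite{KZ}. The new work lies in bounding the size of the set.

\subsection{Preliminaries}
\paragraph{Notations.}
The point mass at $\tau$ is $\delta_\tau$, so $\delta_\tau*\nu$ is the translate of a finite signed measure $\nu$. We write $\|\nu\|=\sup_y|\nu((-\infty,y])|$ and $\bar\nu(\theta)=\int e^{\theta y}\rd\nu(y)$. If $\nu$ has mass one, its cumulants $\kappa_j(\nu)$ are the usual polynomials in its moments. For $j\ge2$ they are invariant under translation. Constants $C$ may change from line to line.

\paragraph{Translates.}
Distinct translates of a signed measure of mass one are linearly independent. Indeed, its Fourier transform is nonzero near the origin, and distinct exponentials are linearly independent on any interval.

\subsection{Roadmap}
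The model is in \S\ref{sec:model} and the algorithm in \S\ref{sec:alg}. Identification is treated in \S\ref{sec:id}, the confidence set in \S\ref{sec:est}, and the rates in \S\ref{sec:theory}. We allow more actions in \S\ref{sec:many} and give applications in \S\ref{sec:app}. The appendices contain the proofs.

\section{Problem Formulation}\label{sec:model}
\subsection{Observational Process}
A trial consists of a hidden confounder $U$, a context $X\in\cX$, an instrument $Z\in\{0,1\}$, an action $A\in\{0,1\}$ and a reward $Y\in\RR$. The context is recorded if $R_X=1$ and the instrument if $R_Z=1$. A record is \emph{complete} if $R=R_XR_Z=1$. The dataset $\cD$ holds $T$ independent records. Let $p_z(x)=\PP(A=1\mid X=x,Z=z)$.

\begin{assumption}[CCB-IV without completeness]\label{asp:model}\leavevmode
\begin{itemize}
\item[(i)] (Structured reward) $Y=f(A,X)+\epsilon$ with $\epsilon\indep A\mid(X,U)$.
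\item[(ii)] (Independence) $Z\indep(U,\epsilon)\mid X$.
\item[(iii)] (Missingness) $(R_X,R_Z)\indep(U,Y)\mid(X,A,Z)$, and $r(x,a,z)=\PP(R=1\mid x,a,z)>0$.
\item[(iv)] (Encouragement) $0<\PP(Z=1\mid x)<1$ and $0<p_0(x)<p_1(x)<1$.
\end{itemize}
\end{assumption}

The structural conditions in (i)--(iii) come from \cite{CWWY}. Condition (iv) replaces both richness conditions. It concerns averages only, so some units may defy the instrument.

Two further properties will matter. The missingness is \emph{separable} if $r(x,a,z)=r_1(x,a)r_2(x,z)$. This holds, for instance, if $R_X$ is caused by $(X,A)$ and, independently, $R_Z$ by $(X,Z)$. The reward is \emph{light-tailed} if $\EE[e^{\theta Y}\mid X=x]<\infty$ for all real $\theta$.

\subsection{Interventional Process}
At deployment the context is always observed and has a law $\tilde p$ that is absolutely continuous with respect to its observational law. A policy takes action $1$ with probability $\pi(x)$. Its value depends on the reward function only through the \emph{effect} $\tau^*(x)=f(1,x)-f(0,x)$, up to a constant common to all policies. With $\pi^*=\mathbf 1\{\tau^*>0\}$,
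\[
\SubOpt(\pi)=\int\tau^*(x)\,\{\pi^*(x)-\pi(x)\}\rd\tilde p(x).
\]

\section{Shift-Matching Algorithm}\label{sec:alg}
\subsection{Challenges in the Offline Setting}
Fix a context $x$ and drop it from the notation. The four \emph{cell laws} $F_{az}$ are the laws of $Y$ given $(X,A,Z)=(x,a,z)$. By Assumption~\ref{asp:model}(iii) they are unchanged among complete records. The first stage is distorted, since $q_z=\PP(A=1\mid x,z,R=1)$ can differ from $p_z$.

\begin{example}\label{ex:two}
Let the cell laws have the mass functions
\begin{align*}
F_{10}&=(0,\tfrac12,\tfrac12), & F_{11}&=(\tfrac16,\tfrac5{12},\tfrac5{12}) &&\text{on }\{1,2,3\},\\
F_{01}&=(\tfrac12,\tfrac12,0), & F_{00}&=(\tfrac5{12},\tfrac5{12},\tfrac16) &&\text{on }\{0,1,2\}.
\end{align*}
If $(p_0,p_1)=(\frac13,\frac23)$, then $Y-A$ is independent of $Z$ and the effect is $1$. If $(p_0,p_1)=(\frac5{11},\frac6{11})$, then $Y+A$ is independent of $Z$ and the effect is $-1$.
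\end{example}

So the cell laws need not determine the better action. Even separable missingness defeats the usual estimator. In the first model, let treated records be complete ten times as often as untreated ones. Then the Wald ratio of the complete records is $-0.35$, although the effect is $1$.

\subsection{Algorithm Outline}
We keep every effect that fits the estimated cell laws under \emph{some} admissible first stage. We then depart from a baseline policy $\pi_0:\cX\to\{0,1\}$ only where all retained effects favor doing so.

\begin{algorithm}[h]
\caption{Shift-matching pessimistic policy learning}\label{alg}
\begin{algorithmic}
\REQUIRE dataset $\cD$, baseline $\pi_0$, error radius $\eta(\cdot)$, overlap constant $\gamma$.
\STATE (i) Estimate the cell laws and $(q_0,q_1)$ from the complete records.
\STATE (ii) Form the set $\CI(x)$ in \eqref{eq:CI}.
\STATE (iii) Set $\hat\pi(x)\in\arg\max_{a\in\{0,1\}}\inf_{\tau\in\CI(x)}(a-\pi_0(x))\tau$. Use $\pi_0(x)$ if there is a tie or the set is empty.
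\ENSURE $\hat\pi$.
\end{algorithmic}
\end{algorithm}

\section{Causal Identification of the Effect}\label{sec:id}
\subsection{The Shift Equation}
We describe a first stage by
\[
\alpha=\frac{p_0}{p_1-p_0},\qquad \beta=\frac{1-p_1}{p_1-p_0}.
\]
This maps $\{0<p_0<p_1<1\}$ bijectively onto $(0,\infty)^2$, with inverse $(p_0,p_1)=(\alpha,1+\alpha)/(1+\alpha+\beta)$. The true values are $(\alpha^*,\beta^*)$. Put $\Delta_1=F_{11}-F_{10}$ and $\Delta_0=F_{00}-F_{01}$, and define two lines of signed measures of mass one,
\[
G_\alpha=F_{11}+\alpha\Delta_1,\qquad H_\beta=F_{00}+\beta\Delta_0 .
\]
The law of $Y-\tau A$ given $Z=z$ is $p_z\,\delta_{-\tau}*F_{1z}+(1-p_z)F_{0z}$. Equating these two laws and dividing by $p_1-p_0$ shows that $Y-\tau A$ is independent of $Z$ if and only if
\begin{equation}\label{eq:shift}
G_\alpha=\delta_\tau*H_\beta .
\end{equation}
Separable missingness preserves the odds ratio, as in a case--control study \cite{Cornfield}. It therefore adds the equation
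\begin{equation}\label{eq:odds}
\Omega(\alpha,\beta):=\Big(1+\frac1\alpha\Big)\Big(1+\frac1\beta\Big)=\frac{q_1(1-q_0)}{q_0(1-q_1)}=:\Omega .
\end{equation}
Let $\cS$ be the set of $\tau$ for which some $\alpha,\beta>0$ satisfy \eqref{eq:shift}, and also \eqref{eq:odds} when separability is assumed. The law of the complete records determines $\cS$, and $\tau^*\in\cS$.

\subsection{The Number of Solutions}
\begin{theorem}[Sharp identification]\label{thm:count}
Under Assumption~\ref{asp:model}, the cardinality of $\cS$ is at most the entry of the following table.
\begin{center}
\begin{tabular}{lcc}
\hline
 & separable missingness & unrestricted missingness\\
\hline
light-tailed reward & $1$ & $2$\\
arbitrary reward & $3$ & $4$\\
\hline
\end{tabular}
\end{center}
Each entry $m$ is attained. The corresponding class contains $m$ models whose effects at some context are all different and which induce the same law of $\cD$, incomplete records included.
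\end{theorem}
\begin{proof}
The bounds are proved in \S\ref{app:count} and their sharpness in \S\ref{app:sharp}.
\end{proof}

\paragraph{Why tails matter.}
Exponential tilting turns a translation into a multiplicative constant. For two solutions with different effects there is one tilt at which this constant offsets the change in the first stage. Positivity of the tilted laws then forces $\alpha$ and $\beta$ to change in the same direction, while a fixed odds ratio forces opposite directions. The required tilt can be as large as the reciprocal of the distance between the effects. This is also the source of the logarithm in \S\ref{sec:theory}.

\subsection{A Quartic in Place of the Wald Ratio}
We next show that ambiguity is exceptional even for unrestricted missingness. Assume that the cell laws have four moments, and let
\[
\Psi(\alpha,\beta)=\big(\kappa_j(G_\alpha)-\kappa_j(H_\beta)\big)_{j=2,3,4}.
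\]
Call the context \emph{regular} if $(\alpha^*,\beta^*)$ is the only zero of $\Psi$ and the differential of $\Psi$ is injective there. At a regular context $\cS=\{\tau^*\}$.

Let $d_a=\int y\rd\Delta_a$ and suppose $d_0d_1\ne0$. As $\alpha$ ranges over $\RR$, the variance of $G_\alpha$ is a concave quadratic in its mean. Let $m_1$ be the mean at the vertex and put $t_1=\kappa_1(G_\alpha)-m_1$. Raw moments are affine in $t_1$, so
\begin{equation}\label{eq:cumulants}
\kappa_2(G_\alpha)=\sigma_1-t_1^2,\qquad \kappa_3(G_\alpha)=k_1+b_1t_1+2t_1^3 .
\end{equation}
Here $\sigma_1$ and $k_1$ are the cumulants at the vertex, and $b_1=d_1^{-1}\int(y-m_1)^3\rd\Delta_1-3\sigma_1$. Define $m_0,t_0,\sigma_0,k_0,b_0$ from $H_\beta$ in the same way. Set $D=\sigma_1-\sigma_0$ and $\Gamma=3D+b_1-b_0$.

\begin{theorem}[Identification from four moments]\label{thm:quartic}
Let Assumption~\ref{asp:model} hold and let the cell laws have finite fourth moments.
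\begin{itemize}
\item[(i)] If $d_0d_1\neq0$ and $\tau\in\cS$, then $t=\tau-m_1+m_0$ satisfies
\[
t^4+(b_0+b_1)t^2+2(k_1-k_0)t+\Gamma D=0 .
\]
\item[(ii)] Fix $(\tau^*,\alpha^*,\beta^*)$ and $H_{\beta^*}$. The context is regular whenever the first four moments of $F_{10}$ and $F_{01}$ lie outside a Lebesgue-null subset of $\RR^8$.
\end{itemize}
\end{theorem}
\begin{proof}
The proof is in \S\ref{app:quartic}.
\end{proof}

In (ii), the laws $F_{10}$ and $F_{01}$ determine the other two cell laws through \eqref{eq:shift}. They can be chosen freely whenever $H_{\beta^*}$ is nonnegative.

\section{Estimation}\label{sec:est}
\begin{assumption}[Boundedness and overlap]\label{asp:reg}
The reward lies in $[0,1]$. For a known $\gamma\in(0,1)$ and all $x$, both $\alpha^*(x)$ and $\beta^*(x)$ lie in $I=[\gamma,1/\gamma]$.
\end{assumption}

Estimating $F_{az}$ and $\Omega$ is an ordinary regression problem on the complete records. We allow any estimators $\hat F_{az},\hat\Omega$ that come with an error radius $\eta(x)$, and we work on the event
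\[
\cE=\Big\{\max_{a,z}\|\hat F_{az}-F_{az}\|\le\eta(x)\ \text{ and }\ |\log\hat\Omega-\log\Omega|\le\eta(x)\ \text{ at every context }x\Big\}.
\]
For example, let $\cX$ be finite, let $N(x)$ be the smallest of the four complete cell counts at $x$, and put $\iota=\log(16|\cX|/\xi)$. Use the empirical estimators, with $\eta(x)=C\sqrt{\iota/N(x)}$ if $N(x)\ge C\iota$ and $\eta(x)=\infty$ otherwise. The Dvoretzky--Kiefer--Wolfowitz and Chernoff inequalities give $\PP(\cE)\ge1-\xi$.

The population loss at a context is
\begin{equation}\label{eq:loss}
\cL(\tau)=\inf_{\alpha,\beta\in I}\Big\{\|G_\alpha-\delta_\tau*H_\beta\|+|\log\Omega(\alpha,\beta)-\log\Omega|\Big\}.
\end{equation}
The second term is dropped when separability is not assumed. Let $\cL_\cD$ be the plug-in version of $\cL$, and set
\begin{equation}\label{eq:CI}
\CI(x)=\{\tau\in[-1,1]:\ \cL_\cD(\tau)\le7\eta(x)/\gamma\}.
\end{equation}
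This is a search over three scalars, whatever the dimension of the context.

\section{Theoretical Results}\label{sec:theory}
\begin{theorem}[Uncertainty quantification and sub-optimality]\label{thm:upper}
Let Assumptions~\ref{asp:model} and~\ref{asp:reg} hold. On $\cE$, the set $\CI(x)$ contains $\tau^*(x)$ and lies within distance $\omega(x)$ of it, where $\omega$ is as follows.
\begin{itemize}
\item[(i)] For separable missingness,
\[
\omega(x)=\min\Big\{B(x)\,\eta(x),\ \frac{C_\gamma}{\log(e+1/\eta(x))}\Big\}.
\]
Here $C_\gamma$ depends only on $\gamma$. The constant $B(x)$ depends on the model and on $\gamma$, and it is finite at every context.
\item[(ii)] For unrestricted missingness, $\omega(x)=B(x)\eta(x)$ with $B(x)<\infty$ at regular contexts, and $\omega(x)=2$ elsewhere.
\end{itemize}
On the same event, the output of Algorithm~\ref{alg} is no worse than $\pi_0$ at any context, and
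\[
\SubOpt(\hat\pi)\le\int_{\{\pi^*\ne\pi_0\}}\omega(x)\rd\tilde p(x).
\]
\end{theorem}
\begin{proof}
The proof is in \S\ref{app:upper}.
\end{proof}

The first bound in (i) shows that no separable model is exceptional: at each context the effect inherits the regression rate. Its constant is not uniform over models, and the second bound is the best uniform one.

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal $c>0$ with the following property. For each $T\ge2$ there are two separable models with two contexts that satisfy Assumptions~\ref{asp:model} and~\ref{asp:reg} with $\gamma=1/2$ and have $\PP(x,a,z,R=1)\ge c$ in every cell. Any algorithm has $\EE[\SubOpt(\hat\pi)]\ge c/\log T$ in one of them.
\end{theorem}
\begin{proof}
The proof is in \S\ref{app:lower}.
\end{proof}

The slow rate comes from having to choose among a few candidates. The candidates themselves can be located at a polynomial rate, even for unbounded rewards.

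\begin{theorem}[Lists of candidate effects]\label{thm:list}
Let Assumption~\ref{asp:model} hold with separable missingness.
\begin{itemize}
\item[(i)] Suppose that $\alpha^*,\beta^*\in I$ and that the cell laws have second moments at most $M$. Given estimates of their first two moments and of $\log\Omega$, each accurate to $\eta\in(0,1]$, one can compute at most three numbers, one of which is within $C_{\gamma,M}\,\eta^{1/3}$ of $\tau^*$.
\item[(ii)] For every $\ell$ there is $c>0$ such that the following holds for all large $T$. There is a family of separable models with $2\ell$ contexts, $\alpha^*,\beta^*\in[1/2,2]$, cell fourth moments at most $1/c$, and $\PP(x,a,z,R=1)\ge c$. Fix any one context. Any list of $\ell$ numbers computed from $\cD$ misses the effect there by at least $cT^{-1/6}$, with probability at least $1/4$, in some model of the family.
\end{itemize}
\end{theorem}
\begin{proof}
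The proof is in \S\ref{app:list}.
\end{proof}

\paragraph{Implications of the main theorems.}
Consider separable models on a fixed finite context space, with complete cell probabilities bounded below. For bounded rewards, Theorem~\ref{thm:upper} with $\xi=1/T$ and Theorem~\ref{thm:lower} show that the minimax sub-optimality is $\Theta(1/\log T)$ and that Algorithm~\ref{alg} attains it. Under a fourth-moment bound, Chebyshev's inequality gives $\eta=O(T^{-1/2})$ at any fixed confidence level. Three candidates then achieve $T^{-1/6}$ uniformly, and longer lists do no better. Two candidates are not even consistent, because the models that attain the entry $3$ of Theorem~\ref{thm:count} have all moments.

\section{Extension to Many Actions}\label{sec:many}
Now let $A\in[K]=\{1,\dots,K\}$ with $K\ge2$. The instrument remains binary, and the missingness and the tails are unrestricted. Call a positive first stage $p(a\mid z)$ \emph{relevant} if
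\[
\sum_{a\in S}p(a\mid0)\ne\sum_{a\in S}p(a\mid1)\qquad\text{for every nonempty }S\subsetneq[K].
\]
Without this condition there can be a continuum of solutions even when nothing is missing \cite[Lemma 3.1]{Loh}. A \emph{candidate} is a vector $g\in\RR^K$, taken modulo constants, such that some relevant first stage satisfies
\begin{equation}\label{eq:many}
\sum_{a=1}^K\delta_{-g_a}*\big(p(a\mid1)F_{a1}-p(a\mid0)F_{a0}\big)=0 .
\end{equation}
If the true first stage is relevant, then $f(\cdot,x)$ is a candidate.

\begin{theorem}[Finite ambiguity]\label{thm:many}
Any cell laws admit at most $\{2K(K-1)\}^{K-1}$ candidates. Some cell laws with finite support admit at least $(K-1)!$.
\end{theorem}
\begin{proof}
The proof is in \S\ref{app:many}.
\end{proof}

For $K=2$ the upper bound equals $4$. That entry of Theorem~\ref{thm:count} therefore holds even if the direction of the instrument is unknown.

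\section{Application: Dynamic Treatment Regimes and Choice-Based Samples}\label{sec:app}
In the two-step treatment regime of \cite[\S8]{CWWY}, the first reward $Y_1$ is an instrument for the second action $A_2$, with context $(X_1,A_1,X_2)$. The states go missing according to the states and actions only. That work requires $Y_1$ to be complete for $(X_1,A_1,X_2,A_2)$ and a bridge function of the rewards to exist.

\begin{corollary}
In this model, keep the structured reward and the independence of the instrument, but drop completeness and the bridge function. Let $A_2$ be binary, let $Y_2$ be light-tailed, and let every record have positive probability of being complete. Suppose that at each context some known binary function $Z$ of $Y_1$ satisfies Assumption~\ref{asp:model}(iv). Then the effect of $A_2$ and the optimal second-step rule are identified.
\end{corollary}
\begin{proof}
A function of $Y_1$ inherits its independence. The missingness does not involve $Y_1$, so it satisfies Assumption~\ref{asp:model}(iii) for $Z$ and is separable. Apply Theorem~\ref{thm:count}.
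\end{proof}

Our positive results never use the incomplete records. They therefore cover the choice-based samples of \cite{JP}, in which treated and untreated units are drawn at different positive rates. Under Assumption~\ref{asp:model} with a light-tailed outcome, the effect is identified even if both the sampling rates and the population law of the instrument are unknown. Designs that drop a third treatment entirely, as in \cite{Ertefaie}, are not covered.

\section{Conclusion}
In the CCB-IV with two actions, a binary instrument determines the effect up to at most four values without any reconstruction of the missing context. It determines the effect exactly when the missingness is separable and the reward is light-tailed. These results depend on the additive reward and the full independence of the instrument in \cite{CWWY}. We have not determined the exact counts for $K\ge3$, or the uniform rate for lists under unrestricted missingness.

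\begin{thebibliography}{99}\small
\bibitem{CWWY} S.~Chen, Y.~Wang, Z.~Wang and Z.~Yang. A unified framework of policy learning for contextual bandit with confounding bias and missing observations. arXiv:2303.11187, 2023.
\bibitem{Cornfield} J.~Cornfield. A method of estimating comparative rates from clinical data. \emph{J. Natl. Cancer Inst.} 11, 1951.
\bibitem{DM} X.~D'Haultf{\oe}uille and A.~Maurel. Another look at the identification at infinity of sample selection models. \emph{Econometric Theory} 29, 2013.
\bibitem{Ertefaie} A.~Ertefaie, D.~Small, J.~Flory and S.~Hennessy. Selection bias when using instrumental variable methods to compare two treatments but more than two treatments are available. \emph{Int. J. Biostat.} 12, 2016.
\bibitem{EZ} J.-H.~Evertse and U.~Zannier. Linear equations with unknowns from a multiplicative group in a function field. \emph{Acta Arith.} 133, 2008.
\bibitem{Hughes} R.~Hughes, N.~Davies, G.~Davey Smith and K.~Tilling. Selection bias when estimating average treatment effects using one-sample instrumental variable analysis. \emph{Epidemiology} 30, 2019.
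\bibitem{IR} G.~Imbens and D.~Rubin. Estimating outcome distributions for compliers in instrumental variables models. \emph{Rev. Econ. Stud.} 64, 1997.
\bibitem{JYW} Y.~Jin, Z.~Yang and Z.~Wang. Is pessimism provably efficient for offline RL? \emph{ICML}, 2021.
\bibitem{JP} H.~Jung and M.~Pirog. Sample conditions under which bias in IV estimates can be signed. \emph{J. Policy Anal. Manage.} 36, 2017.
\bibitem{KZ} N.~Kallus and A.~Zhou. Confounding-robust policy improvement. \emph{NeurIPS}, 2018.
\bibitem{LMT} W.~Li, W.~Miao and E.~Tchetgen Tchetgen. Nonparametric inference about mean functionals of nonignorable nonresponse data without identifying the joint distribution. arXiv:2110.05776, 2021.
\bibitem{Loh} I.~Loh. Nonparametric identification and estimation with independent, discrete instruments. arXiv:1906.05231, 2019.
\bibitem{YLS} F.~Yang, S.~Lorch and D.~Small. Estimation of causal effects using instrumental variables with nonignorable missing covariates. \emph{Ann. Appl. Stat.} 8, 2014.
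\bibitem{YWD} S.~Yang, L.~Wang and P.~Ding. Causal inference with confounders missing not at random. \emph{Biometrika} 106, 2019.
\bibitem{ZWY} S.~Zuo, Y.~Wang and F.~Yang. Identification and estimation of the conditional average treatment effect with nonignorable missing covariates, treatment, and outcome. arXiv:2602.19378, 2026.
\end{thebibliography}

\appendix
\section{Proof of the Identification Results}
Write $u=1/\alpha$ and $v=1/\beta$, so that $\Omega(\alpha,\beta)=(1+u)(1+v)$. Taking transforms in \eqref{eq:shift} and multiplying by $u$ gives
\begin{equation}\label{eq:laplace}
u\bar F_{11}+\bar\Delta_1=E\cdot(v\bar F_{00}+\bar\Delta_0),\qquad E(\theta)=\frac uv\,e^{\tau\theta}.
\end{equation}
This holds for all imaginary $\theta$, and for all real $\theta$ if the reward is light-tailed.

\subsection{Proof of the Bounds in Theorem~\ref{thm:count}}\label{app:count}
Let $(\tau_j,u_j,v_j)$ be solutions with distinct $\tau_j$, and let $E_j$ be the corresponding functions in \eqref{eq:laplace}. The points $(u_j,v_j)$ are distinct, since otherwise two different translates of some $H_\beta$ would coincide.

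\paragraph{Part I: light tails, separable missingness.}
Since $\tau_1\ne\tau_2$, there is a real $\theta$ with $E_1(\theta)=E_2(\theta)$. Subtracting the two instances of \eqref{eq:laplace} at this point gives
\[
(u_1-u_2)\bar F_{11}(\theta)=(v_1-v_2)E_1(\theta)\bar F_{00}(\theta).
\]
The factors $\bar F_{11},E_1,\bar F_{00}$ are positive, and the two differences are not both zero. Hence
\begin{equation}\label{eq:comonotone}
(u_1-u_2)(v_1-v_2)>0 .
\end{equation}
The two solutions therefore have different odds ratios, and at most one satisfies \eqref{eq:odds}.

\paragraph{Part II: light tails, unrestricted missingness.}
Suppose there are three solutions. By \eqref{eq:comonotone} we can label them so that $u_1>u_2>u_3$ and $v_1>v_2>v_3$. Choose $\lambda,\mu\in(0,1)$ with $u_2=\lambda u_1+(1-\lambda)u_3$ and $v_2=\mu v_1+(1-\mu)v_3$. Put
\[
h_j=v_j\bar F_{00}+\bar\Delta_0,\qquad P=E_1/E_2,\qquad Q=E_3/E_2 .
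\]
Both $P$ and $Q$ are nonconstant exponentials, so each maps $\RR$ onto $(0,\infty)$. By \eqref{eq:laplace}, $E_jh_j=u_j\bar F_{11}+\bar\Delta_1$. Consequently,
\begin{equation}\label{eq:order}
h_1>h_3\quad\text{and}\quad Ph_1>Qh_3\quad\text{on }\RR,\qquad h_j(0)=v_j>0 .
\end{equation}
Also $h_2=\mu h_1+(1-\mu)h_3=\lambda Ph_1+(1-\lambda)Qh_3$. That is,
\[
\phi h_1=\psi h_3,\qquad\text{where }\phi=\mu-\lambda P,\quad\psi=(1-\lambda)Q-(1-\mu).
\]

\emph{Case (i): $\phi$ and $\psi$ have no common real zero.} Then $(h_1,h_3)=c\cdot(\psi,\phi)$ for a continuous function $c$, which never vanishes because $h_1\neq h_3$. We have $0<h_1-h_3=c\,\{\lambda P+(1-\lambda)Q-1\}$. Evaluating where $P$ is large shows that $c$ is positive. Next,
\[
Ph_1-Qh_3=c\,\{PQ-(1-\mu)P-\mu Q\}.
\]
At the point where $P=\mu$, this equals $-c\mu(1-\mu)<0$, contrary to \eqref{eq:order}.

\emph{Case (ii): they have a common real zero $\theta_0$.} With the nonzero numbers $b=\tau_1-\tau_2$ and $b'=\tau_3-\tau_2$,
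\[
\frac\phi\psi=\frac{\mu}{1-\mu}\cdot\frac{1-e^{b(\theta-\theta_0)}}{e^{b'(\theta-\theta_0)}-1}.
\]
This ratio extends to a continuous function $\rho$ on $\RR$ with the sign of $-bb'$, and $h_3=\rho h_1$ everywhere. Since $h_1>h_3$, the function $h_1$ has no zero. So $h_1>0$ and $\rho<1$. Since $\rho(0)=v_3/v_1>0$, we have $bb'<0$. But then $\rho\to\infty$ as $b\theta\to+\infty$, a contradiction.

\paragraph{Part III: arbitrary tails.}
Take four solutions with $\tau_1<\tau_2<\tau_3<\tau_4$. We claim that the points $(u_j,v_j)$ are the vertices of a rectangle with sides parallel to the axes.

By \eqref{eq:laplace}, the matrix with rows $(u_j,1,-v_jE_j,-E_j)$ annihilates $(\bar F_{11},\bar\Delta_1,\bar F_{00},\bar\Delta_0)$. This vector is nonzero for small imaginary $\theta$, so the determinant vanishes there. Expansion along the last two columns gives
\[
\sum_{\{j,k\}}\pm(v_j-v_k)(u_{j'}-u_{k'})E_jE_k=0,
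\]
where $\{j',k'\}$ is the complement of $\{j,k\}$. Among the six exponents $\tau_j+\tau_k$, only $\tau_1+\tau_4$ and $\tau_2+\tau_3$ can coincide. The other four coefficients must vanish. Two of them give
\[
(v_1-v_2)(u_3-u_4)=(v_3-v_4)(u_1-u_2)=0 .
\]
If $v_1=v_2$, then $u_1\ne u_2$, and so $v_3=v_4$. If $v_1\ne v_2$, then $u_3=u_4$, so $v_3\ne v_4$, and so $u_1=u_2$. Thus one of the two coordinates is constant on both $\{1,2\}$ and $\{3,4\}$. The other two vanishing coefficients show in the same way that one coordinate is constant on both $\{1,3\}$ and $\{2,4\}$.

These are different coordinates. Otherwise all $u_j$, say, would be equal, and four translates of one $G_\alpha$ would lie in the span of $F_{00}$ and $\Delta_0$. This contradicts their linear independence. The case of equal $v_j$ is symmetric, and the claim follows.

Three vertices of such a rectangle determine the fourth, so there is no fifth solution. Distinct points with the same value of $(1+u)(1+v)$ differ in both coordinates, so under \eqref{eq:odds} there is no fourth. \qed

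\subsection{Proof of Sharpness in Theorem~\ref{thm:count}}\label{app:sharp}
We first show how to make the incomplete records uninformative.

\begin{lemma}[Realization]\label{lem:real}
For $j\in\mathbb Z_m$, let $(\tau_j,\alpha_j,\beta_j)$ solve \eqref{eq:shift} for cell laws $F^j_{az}$, and let $p^j(a\mid z)$ be its first stage. Put $c=\min_{j,a,z}p^j(a\mid z)$. There are models $M_i$, $i\in\mathbb Z_m$, on $\cX=\mathbb Z_m$ that satisfy Assumption~\ref{asp:model} and have the following properties.
\begin{itemize}
\item[(i)] At context $x$, the effect and the first stage in $M_i$ are $\tau_{x+i}$ and $p^{x+i}$.
\item[(ii)] Complete records have the sub-probability law $\frac{c}{2m}\,p^0(a\mid z)F^{x+i}_{az}(\mathrm dy)$.
\item[(iii)] The sub-probability law of incomplete records does not depend on $i$.
\item[(iv)] If all $\Omega(\alpha_j,\beta_j)$ are equal, the missingness is separable.
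\end{itemize}
\end{lemma}
\begin{proof}
Let $X$ and $Z$ be independent and uniform, and let $R_Z=1$. At context $x$ put $j=x+i$. Give $(A,Y)$ the conditional law $p^j(a\mid z)F^j_{az}(\mathrm dy)$, and set $f(a,x)=\tau_ja$ and $U=\epsilon=Y-\tau_jA$. By \eqref{eq:shift}, $U\indep Z\mid X$. So the same joint law arises by drawing $U$ and $Z$ first and then drawing $A$ from its conditional law given $(U,X,Z)$.

Record the context with probability $r=c\,p^0(a\mid z)/p^j(a\mid z)\le1$. This gives (i) and (ii). Incomplete records have the law $\frac1{2m}\sum_j\{p^j(a\mid z)-c\,p^0(a\mid z)\}F^j_{az}(\mathrm dy)$, which gives (iii). If the odds ratios agree, the positive $2\times2$ table $r(x,\cdot,\cdot)$ has rank one, which gives (iv).
\end{proof}

It remains to find $m$ solutions for a single set of cell laws. The entry $1$ needs no example. For the entry $2$, Example~\ref{ex:two} has the solutions $(\tau,\alpha,\beta)=(1,1,1)$ and $(-1,5,5)$.

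For the other entries, let $\mu(k)\propto(5/6)^{|k|}$ be a probability law on $\mathbb Z$. For $j\in\{1,2\}$ put
\[
L^j_\alpha=(2-\alpha)\mu+(\alpha-1)\,\delta_j*\mu .
\]
Since $\mu(k-j)\le\frac{36}{25}\mu(k)\le\frac32\mu(k)$, both $L^j_0$ and $L^j_{-1}$ are probability laws. So $L^j$ can serve as either line, with $(F_{11},F_{10})=(G_0,G_{-1})$ and $(F_{00},F_{01})=(H_0,H_{-1})$.

For $G=H=L^1$ we have the three solutions
\begin{equation}\label{eq:three}
(1,2,1),\qquad(-1,1,2),\qquad(0,a,a)\ \text{ with }a=1/(\sqrt3-1).
\end{equation}
All have odds ratio $3$. For $G=L^1$ and $H=L^2$, the pairs $(\alpha,\beta)=(1,1),(2,1),(1,2),(2,2)$ give the four effects $0,1,-2,-1$. \qed

\subsection{Proof of Theorem~\ref{thm:quartic}}\label{app:quartic}
When $d_0d_1\ne0$, the quantities $t=t_1-t_0$ and $w=t_1+t_0$ are affine coordinates for $(\alpha,\beta)$. At a solution of \eqref{eq:shift}, comparing means gives $t=\tau-m_1+m_0$. Write $\Psi=(\Psi_2,\Psi_3,\Psi_4)$. From \eqref{eq:cumulants} and $4(t_1^3-t_0^3)=t^3+3tw^2$ we obtain
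\begin{equation}\label{eq:tw}
\Psi_2=D-tw,\qquad 2\Psi_3+3w\Psi_2=t^3+(b_0+b_1)t+2(k_1-k_0)+\Gamma w .
\end{equation}
Both expressions vanish at a solution. Multiplying the second by $t$ and using $tw=D$ proves (i).

For (ii), note that $\Delta_1=(G_{\alpha^*}-F_{10})/(1+\alpha^*)$ and $\Delta_0=(H_{\beta^*}-F_{01})/(1+\beta^*)$, where $G_{\alpha^*}$ and $H_{\beta^*}$ are fixed. So we may use the first four moments of $\Delta_1$ and $\Delta_0$ as affine coordinates on $\RR^8$. The set $\{d_0d_1=0\}$ is null. Off this set, $\Gamma$ is affine in the third moment of $\Delta_1$ with slope $1/d_1$, so $\{\Gamma=0\}$ is null too.

Fix the first three moments with $d_0d_1\Gamma\neq0$. The system $\Psi_2=\Psi_3=0$ has at most four solutions, because $t$ solves the quartic and \eqref{eq:tw} then determines $w$. Let $e_a=\int y^4\rd\Delta_a$. We have
\[
\Psi_4=(\alpha-\alpha^*)e_1-(\beta-\beta^*)e_0+\Pi(\alpha,\beta),
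\]
where the polynomial $\Pi$ does not depend on $(e_0,e_1)$. Each solution other than $(\alpha^*,\beta^*)$ therefore satisfies $\Psi_4=0$ only for $(e_0,e_1)$ on one line.

At $(\alpha^*,\beta^*)$ we have $\Psi_2=0$, so the gradient of the second expression in \eqref{eq:tw} lies in the span of $\nabla\Psi_2$ and $\nabla\Psi_3$. It is nonzero because $\Gamma\ne0$. The vector $\nabla\Psi_4=(e_1,-e_0)+\nabla\Pi$ is parallel to it only for $(e_0,e_1)$ on one more line. Off these at most four lines, the context is regular. The exceptional set is semialgebraic, hence measurable, and Fubini's theorem shows that it is null. \qed

\subsection{Proof of Theorem~\ref{thm:many}}\label{app:many}
For the upper bound, take any finite family of distinct candidates $g^j$ with relevant first stages $p^j$.

\paragraph{Part I: reduction to exponential sums.}
Let $\mathcal R$ be the ring of finite sums $\sum_kc_ke^{\lambda_k\theta}$ with real $c_k,\lambda_k$. It is an integral domain. Let $\mathbb F$ be its field of fractions, and define linear forms on $\mathbb F^{2K}$ by
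\[
\Lambda_{j,S}(\psi)=\sum_{a\in S}e^{-g^j_a\theta}\big(p^j(a\mid1)\psi_{a1}-p^j(a\mid0)\psi_{a0}\big).
\]
For nonempty $S\subsetneq[K]$, the form $\Lambda_{j,S}$ is not in the span of the forms $\Lambda_{i,[K]}$. To see this, suppose that $c\,\Lambda_{j,S}=\sum_ic_i\Lambda_{i,[K]}$ with $c,c_i\in\mathcal R$ and $c\neq0$. Evaluate the coefficients at an imaginary $\theta$ and apply both sides to the vector $(\bar F_{az}(\theta))$. The right side vanishes by \eqref{eq:many}. The zeros of $c$ are isolated, so by continuity $\Lambda_{j,S}$ vanishes on this vector at $\theta=0$. That contradicts relevance.

A vector space over an infinite field is not a finite union of proper subspaces. Apply this to the common kernel of the $\Lambda_{i,[K]}$ and clear denominators. We get one $\psi\in\mathcal R^{2K}$ such that, for every $j$,
\begin{equation}\label{eq:nosub}
\Lambda_{j,[K]}(\psi)=0,\qquad \Lambda_{j,S}(\psi)\ne0\quad\text{for all nonempty }S\subsetneq[K].
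\end{equation}

\paragraph{Part II: counting.}
For nonzero $w\in\mathcal R$, let $\operatorname{ord}w$ be its smallest exponent. Elements of different orders are linearly independent. So $\operatorname{ord}$ takes at most $d$ values on a real subspace of dimension $d$.

We encode a member $g=g^j$ of the family in $K-1$ steps. At each step we hold a partition of $[K]$ and the differences of $g$ within each block, starting from singletons. For a block $S$ with least element $a_S$, this information determines the real space
\[
V_S=\operatorname{span}\{e^{-(g_a-g_{a_S})\theta}\psi_{az}:a\in S,\ z\in\{0,1\}\},\qquad \dim V_S\le2|S| .
\]
Suppose at least two blocks remain. By \eqref{eq:nosub}, $\Lambda_{j,S}(\psi)=e^{-g_{a_S}\theta}w_S$ with $w_S\in V_S\setminus\{0\}$, and these terms sum to zero over the blocks. Their smallest order must therefore occur twice. For some blocks $S\ne S'$,
\[
g_{a_S}-g_{a_{S'}}=\operatorname{ord}w_S-\operatorname{ord}w_{S'} .
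\]
The pair of blocks and this difference can be chosen in at most $\sum_{\{S,S'\}}4|S||S'|\le2K(K-1)$ ways. Record the choice and merge the two blocks. After $K-1$ steps, $g$ is determined modulo constants. This proves the upper bound.

\paragraph{Part III: the lower bound.}
For $a<K$ let $F_{az}=\delta_0$ and $p(a\mid z)=c_z$, where $0<c_0<c_1<1/(K-1)$. This first stage is relevant. Let $F_{K0}=F_{K1}$ be uniform on $\{1,\dots,K-1\}$. Then \eqref{eq:many} holds whenever $g_K=0$ and $(-g_1,\dots,-g_{K-1})$ is a permutation of $(1,\dots,K-1)$. \qed

\section{Proof of the Convergence Results}
\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
The measures $G_{\alpha^*}$ and $H_{\beta^*}$ are nonzero and live on $[0,1]$, so $|\tau^*|\le1$. On $\cE$ we have $|\cL_\cD-\cL|\le\{2(1+2/\gamma)+1\}\eta\le7\eta/\gamma$. Since $\cL(\tau^*)=0$, the set $\CI$ contains $\tau^*$, and
\begin{equation}\label{eq:level}
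\cL(\tau)\le14\eta/\gamma\qquad\text{for all }\tau\in\CI .
\end{equation}
We now bound $\cL$ from below. Constants $C$ depend only on $\gamma$.

Let $\tau=\tau^*+t$ with $0<|t|\le2$, and let $\alpha,\beta\in I$. Denote by $\varrho$ the expression in braces in \eqref{eq:loss}. The measure $\nu=G_\alpha-\delta_\tau*H_\beta$ has mass zero and lives on $[-3,4]$. Integration by parts gives, for smooth $\varphi$,
\begin{equation}\label{eq:parts}
\Big|\int\varphi\rd\nu\Big|\le7\varrho\max_{[-3,4]}|\varphi'| .
\end{equation}
For $\varphi(y)=y$ the integral equals $(\alpha-\alpha^*)d_1-(\beta-\beta^*)d_0-t$. Hence
\begin{equation}\label{eq:mean}
|t|\le|\alpha-\alpha^*|+|\beta-\beta^*|+7\varrho .
\end{equation}
Both partial derivatives of $\log\Omega(\alpha,\beta)$ are at most $-1/C$ on $I^2$. So in the separable case, if $(\alpha',\beta')\in I^2$ satisfies \eqref{eq:odds}, then
\begin{equation}\label{eq:same}
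(\alpha-\alpha')(\beta-\beta')>0\quad\Longrightarrow\quad|\alpha-\alpha'|+|\beta-\beta'|\le C\varrho .
\end{equation}

\paragraph{Part I: the uniform bound in (i).}
Let $E$ and $E^*$ be the functions in \eqref{eq:laplace} for $(\tau,\alpha,\beta)$ and for the truth. They agree at a real $\theta$ with $|\theta|\le4\log(1/\gamma)/|t|$. At this point, subtracting the true instance of \eqref{eq:laplace} gives
\[
u\,\bar\nu(\theta)=(u-u^*)\bar F_{11}(\theta)-(v-v^*)E(\theta)\bar F_{00}(\theta).
\]
By \eqref{eq:parts}, the left side is at most $e^{C/|t|}\varrho$ in absolute value. Both $\bar F_{11}(\theta)$ and $E(\theta)\bar F_{00}(\theta)$ are at least $e^{-C/|t|}$. If $(u-u^*)(v-v^*)\le0$, the two terms on the right do not cancel, and so
\[
|\alpha-\alpha^*|+|\beta-\beta^*|\le e^{C/|t|}\varrho .
\]
Otherwise the same bound follows from \eqref{eq:same}. By \eqref{eq:mean}, $|t|\le e^{C/|t|}\varrho$. Enlarging $C$, we conclude that
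\begin{equation}\label{eq:logmod}
\cL(\tau^*+t)\ge e^{-C/|t|}.
\end{equation}
Together with \eqref{eq:level}, this gives $|t|\le C_\gamma/\log(e+1/\eta)$ on $\CI$.

\paragraph{Part II: the linear bound in (i).}
By \eqref{eq:level}, it suffices to show that $\cL(\tau^*+t)/|t|$ is bounded away from zero for $0<|t|\le2$. If not, there is a sequence $(t_n,\alpha_n,\beta_n)$ with $\varrho_n=o(|t_n|)$. By \eqref{eq:logmod}, $t_n\to0$. Passing to a subsequence, let $(\alpha_n,\beta_n)\to(\alpha,\beta)\in I^2$. The limit satisfies \eqref{eq:odds}.

Translate $F_{10}$ and $F_{11}$ by $-\tau^*$, so that $\tau^*=0$. By \eqref{eq:parts}, $\bar G_{\alpha_n}(\theta)-e^{t_n\theta}\bar H_{\beta_n}(\theta)=o(|t_n|)$ for each real $\theta$. In the limit, $\bar G_\alpha=\bar H_\beta=:N$. Dividing by $t_n$ then gives
\[
a_n\bar\Delta_1(\theta)+b_n\bar\Delta_0(\theta)\to\theta N(\theta),\qquad a_n=\frac{\alpha_n-\alpha}{t_n},\quad b_n=\frac{\beta-\beta_n}{t_n}.
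\]
Whenever $a_nb_n<0$, \eqref{eq:same} gives $|a_n|+|b_n|\le C\varrho_n/|t_n|$. We may replace these pairs by $(0,0)$ without changing the limit.

Thus $\theta N$ is a pointwise limit of elements of $\{a\bar\Delta_1+b\bar\Delta_0:ab\ge0\}$. This set is a union of two finitely generated cones in a finite-dimensional space, so it is closed. Hence $\theta N=a\bar\Delta_1+b\bar\Delta_0$ with $ab\ge0$. Also $(a,b)\ne(0,0)$, because $N(0)=1$. Substituting $\bar\Delta_1=(N-\bar F_{11})/\alpha$ and $\bar\Delta_0=(N-\bar F_{00})/\beta$ yields
\[
\Big(\frac a\alpha+\frac b\beta-\theta\Big)N(\theta)=\frac a\alpha\,\bar F_{11}(\theta)+\frac b\beta\,\bar F_{00}(\theta).
\]
The left side has a real zero and the right side has none, a contradiction.

\paragraph{Part III: proof of (ii).}
By \eqref{eq:parts}, the first four moments of $G_\alpha$ and $\delta_\tau*H_\beta$ differ by at most $C\varrho$. These moments are bounded by $C$, so $|\Psi(\alpha,\beta)|\le C\varrho$. At a regular context, $\Psi$ has a single zero in the compact set $I^2$ and an injective differential there. Hence $|\alpha-\alpha^*|+|\beta-\beta^*|\le B'|\Psi(\alpha,\beta)|$ on $I^2$ for some finite $B'$. Now apply \eqref{eq:mean} and \eqref{eq:level}.

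\paragraph{Part IV: sub-optimality.}
Since $\tau^*\in\CI$, the algorithm leaves the baseline only when doing so is strictly better. It therefore loses only where $\hat\pi=\pi_0\neq\pi^*$. At such a context $\inf_{\tau\in\CI}(\pi^*-\pi_0)\tau\le0$, while $(\pi^*-\pi_0)\tau^*=|\tau^*|$. So the loss $|\tau^*|$ is at most $\omega$. Integrating over $\tilde p$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Apply Lemma~\ref{lem:real} to the first two solutions in \eqref{eq:three}. This gives two separable models with the same law of $\cD$, with $\alpha^*,\beta^*\in\{1,2\}$, and with opposite effects $\pm1$ at each context. Their complete cell probabilities are positive universal constants. In both, $\PP(|\epsilon|>n)\le C(5/6)^n$.

Keep $(U,X,Z,A,R)$ unchanged and replace the reward by
\[
Y'=\frac12+\frac{\tau^*(X)A+\epsilon\,\mathbf 1\{|\epsilon|\le n\}}{2n+2}\in[0,1].
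\]
The new noise is a function of $U$, so Assumptions~\ref{asp:model} and~\ref{asp:reg} hold. Unless $|\epsilon|>n$, we have $Y'=\frac12+Y/(2n+2)$. Take $n=\lceil C'\log T\rceil$ with $C'$ large. Each new law of $\cD$ is then within $1/4$ in total variation of one common law, so the two are within $1/2$ of each other.

The new effects are $\pm1/(2n+2)$, with opposite signs in the two models. So the two sub-optimalities of any policy sum to $1/(2n+2)$. Integrating against the minimum of the two data laws, the two expected sub-optimalities sum to at least $1/(4n+4)$. One of them is at least $1/(8n+8)$. \qed

\subsection{Proof of Theorem~\ref{thm:list}}\label{app:list}
\paragraph{Part I: three candidates.}
Constants depend on $(\gamma,M)$. Put $\lambda=1/(\Omega-1)$. The positive solutions of \eqref{eq:odds} are
\[
\alpha(s)=\lambda+s,\qquad\beta(s)=\lambda+\lambda(\lambda+1)/s,\qquad s>0 .
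\]
Since $\alpha^*,\beta^*\in I$, we have $\Omega\in[(1+\gamma)^2,(1+1/\gamma)^2]$ and $\lambda\ge\gamma^2/3$. The true parameter $s^*$ therefore lies in $J=[\gamma^3/3,1/\gamma]$.

Project $\hat\Omega$ onto this range of $\Omega$. Let $\hat\tau(s)$ and $\hat V(s)$ be the plug-in estimates of
\[
\kappa_1(G_{\alpha(s)})-\kappa_1(H_{\beta(s)})\qquad\text{and}\qquad s\,\{\kappa_2(G_{\alpha(s)})-\kappa_2(H_{\beta(s)})\}.
\]
These expressions are Lipschitz in the estimated quantities, uniformly on $J$. So $|\hat\tau(s^*)-\tau^*|\le C_0\eta$, and $s^*$ belongs to $J_0=\{s\in J:|\hat V(s)|\le C_0\eta\}$.

Let $d=\max(|\hat d_0|,|\hat d_1|)\le C$. Then $|\hat\tau'|\le Cd$ on $J$. If $d=0$, output the constant $\hat\tau$. Otherwise, note that
\[
\hat V(s)=-\hat d_1^2s^3+\hat d_0^2\hat\lambda^2(\hat\lambda+1)^2s^{-1}+(\text{a polynomial of degree at most }2).
\]
Both displayed terms have nonpositive third derivative, and $\hat V'''\le-d^2/C$ on $J$.

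Suppose four points of $J_0$ have pairwise distances at least $h$. The third divided difference of $\hat V$ at these points is at most $4C_0\eta/h^3$ in absolute value. It also equals $\hat V'''/6$ at some point of $J$. These facts are incompatible for $h=C_1(\eta/d^2)^{1/3}$ with $C_1$ large. For this $h$, a maximal $h$-separated subset of $J_0$ has at most three points, and one of them is within $h$ of $s^*$. Output the values of $\hat\tau$ at these points. The error is at most $Cdh+C_0\eta\le C\eta^{1/3}$.

\paragraph{Part II: the lower bound.}
Let $\mu$ be the logistic density with scale $4$. It satisfies $|\mu'|\le\mu/4$, and $|\mu^{(k)}(y+t)|\le C\mu(y)$ for $k\le4$ and $|t|\le1$. Identify measures with their densities, and start from the lines
\[
G_\alpha=H_\alpha=\mu-(\alpha-1)\mu' .
\]
The cell laws $\mu+\mu'$ and $\mu+2\mu'$ lie between $\mu/2$ and $3\mu/2$. For small $h\ge0$ put
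\[
h'=\frac{h}{1+3h/2},\qquad\alpha=1+h,\qquad\beta=1-h',\qquad\tau=h+h' .
\]
Then $\Omega(\alpha,\beta)=4$ and $h-h'=O(h^2)$. By Taylor's formula, uniformly in $y$,
\[
\delta_\tau*H_\beta=\mu(\cdot-\tau)+h'\mu'(\cdot-\tau)=\mu-h\mu'+\tfrac12\tau(h-h')\mu''+O(h^3)\mu=G_\alpha+O(h^3)\mu .
\]
Replace $F_{11}$ by $F^h_{11}=F_{11}+(\delta_\tau*H_\beta-G_\alpha)/(1+\alpha)$ and keep the other three cell laws. Then $F^h_{11}=(1+O(h^3))F_{11}$ is a probability density, and $(\tau,\alpha,\beta)$ solves \eqref{eq:shift} exactly for the new laws.

Apply Lemma~\ref{lem:real} with $m=2\ell$ and $h_j=jc_0T^{-1/6}$ for $0\le j<m$. The resulting models are separable and meet the stated bounds for large $T$. The likelihood ratio of one record between any two of them is $1+O((mc_0)^3T^{-1/2})$ uniformly. So the Kullback--Leibler divergence between their laws of $\cD$ is $O((mc_0)^6)$. For small $c_0$, Pinsker's inequality bounds all total variation distances by $1/4$.

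At a fixed context, the $2\ell$ effects are at least $c_0T^{-1/6}$ apart. A list of $\ell$ numbers can be at distance less than $c_0T^{-1/6}/2$ from at most half of them. Hence, for some $i$, the list is that close to the effect of $M_i$ with probability at most $1/2$ under $M_0$. Under $M_i$ this probability is at most $3/4$. \qed

\end{document}
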